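# Nested Sequents for All Intuitionistic Scott-Lemmon Logics via Converse Brackets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a sound and cut-free complete nested sequent system for every extension of the intuitionistic modal logic $\mathsf{IK}$ with Scott-Lemmon axioms, removing the restriction to Horn axioms and seriality from a theorem of Lyon. Our sequents are trees with a single output formula, written with the usual bracket and its converse. With several output formulae, the systems also capture the logic of every class of bi-relational frames defined by tree conditions. These conditions may contain existential quantifiers and disjunctions, and include all classical Scott-Lemmon conditions. The usual structural rules are height-preserving admissible, and cut is admissible. Finally, we consider systems that extend the standard logical rules with structural and propagation inferences. Among such systems, the converse bracket can be avoided for a single Scott-Lemmon condition exactly when that condition is Horn (equality allowed) or a generalized form of seriality.

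**Keywords:** Bi-relational model · Converse bracket · Intuitionistic modal logic · Nested sequent · Proof theory · Scott-Lemmon axiom

## 1 Introduction

The logic $\mathsf{IK}$ of Fischer Servi [2] and Plotkin and Stirling [19], studied at length by Simpson [20], adds independent operators $\Diamond$ and $\Box$ to intuitionistic logic. A standard family of extensions is given by the Scott-Lemmon axioms $\Diamond^k\Box^lA\supset\Box^m\Diamond^nA$, which include the axioms of reflexivity, transitivity, density and confluence.

Several proof formalisms have been applied to these logics. Straßburger [21] gave nested sequent systems for the intuitionistic modal cube, and Kuznets and Straßburger [10] gave multi-conclusion variants. The tree shape of nested sequents is useful; it underlies, for instance, Piazza's decision procedure for $\mathsf{IK4}$ [18]. Larger classes of logics have been reached with sequents that encode arbitrary graphs, namely Simpson's labelled sequents [20], indexed nested sequents [16], and the fully labelled sequents of Marin, Morales and Straßburger [14]. The last of these cover all Scott-Lemmon axioms. Display calculi also absorb many axioms, using a richer structural language [4, 6].

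Marin and Straßburger [15] asked for nested rules that go beyond the cube. Lyon [11] supplied them for seriality and the *Horn-Scott-Lemmon axioms* (HSLs)
$$(\Diamond^k\Box A\supset\Box^mA)\land(\Diamond^mA\supset\Box^k\Diamond A).$$
He later treated path axioms over several modalities and their converses [12, 13]. To our knowledge, these are the most general nested systems for intuitionistic modal logics of this kind. Apart from seriality, they need axioms that come in dual pairs and frame conditions that assert a single edge. This excludes density, confluence, and even $\Box A\supset A$ on its own.

This paper makes three contributions. First, we give cut-free multi-conclusion nested systems for all classes of frames defined by *tree conditions* (Thm. 3). Second, we show that one output formula suffices when the conditions are *anchored* (Thm. 4). This gives a single-conclusion system for every set of Scott-Lemmon axioms, paired or not (Thm. 5). For HSLs and seriality, it is essentially the system of [11]. In general our systems use a converse bracket. Third, we determine which individual Scott-Lemmon conditions need that bracket, among systems that extend the standard logical rules with structural and propagation inferences (Thm. 6).

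We build on several known ideas. Converse brackets go back to Kashima [8] and occur in [12, 13]. Our structural rules adapt those of Kracht [9] and of Goré, Postniece and Tiu [5] for classical tense logics. The intuitionistic feature is that a rule may copy a sequent with or without its output formulae, and this choice determines which logic is obtained. The completeness proof combines the closure operator of semantic cut-elimination [1, 17] with ultrafilter frames [7].

Sect. 2 recalls the logics, and Sect. 3 defines our frame conditions. Sect. 4 presents the systems, and Sect. 5 proves them complete. Single-conclusion systems are treated in Sect. 6, and systems without converse brackets in Sect. 7.

## 2 Logical Preliminaries

Formulae are generated by $A::=p\mid\bot\mid A\lor A\mid A\land A\mid A\supset A\mid\Diamond A\mid\Box A$, and $\neg A:=A\supset\bot$.

**Definition 1 (Frame, Model [19]).** A *frame* $(W,\le,R)$ consists of a non-empty set, a preorder and a binary relation such that:

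- (F1) if $wRv\le v'$, then $w\le w'Rv'$ for some $w'$;
- (F2) if $w\le w'$ and $wRv$, then $w'Rv'$ for some $v'\ge v$.

A *model* adds a valuation that is monotone along $\le$. Atoms, $\bot$, $\land$ and $\lor$ are evaluated locally, and:

- $w\Vdash A\supset B$ iff every $w'\ge w$ satisfying $A$ satisfies $B$;
- $w\Vdash\Diamond A$ iff $v\Vdash A$ for some $v$ with $wRv$;
- $w\Vdash\Box A$ iff $v\Vdash A$ whenever $w\le w'Rv$.

Truth of every formula persists along $\le$.

**Definition 2 (Axiomatization [19]).** $\mathsf{IK}$ extends intuitionistic propositional logic with necessitation and the schemes

- (A1) $\Box(A\supset B)\supset(\Box A\supset\Box B)$,
- (A2) $\Box(A\supset B)\supset(\Diamond A\supset\Diamond B)$,
- (A3) $\neg\Diamond\bot$,
- (A4) $\Diamond(A\lor B)\supset(\Diamond A\lor\Diamond B)$,
- (A5) $(\Diamond A\supset\Box B)\supset\Box(A\supset B)$.

For $\sigma=(k,l,m,n)\in\mathbb N^4$, the *Scott-Lemmon axiom* $G_\sigma$ is the scheme $\Diamond^k\Box^lA\supset\Box^m\Diamond^nA$. We write $\mathsf{IK}(\mathcal A)$ for the extension of $\mathsf{IK}$ with a set $\mathcal A$ of such axioms.

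Two frame conditions are associated with $\sigma$, the classical one and that of Plotkin and Stirling:
$$
\begin{aligned}
c_\sigma:&\quad wR^ku\land wR^mv\ \to\ \exists x\,(uR^lx\land vR^nx),\\
c^{\le}_\sigma:&\quad wR^ku\land wR^mv\ \to\ \exists u',x\,(u\le u'\land u'R^lx\land vR^nx).
\end{aligned}
$$
The first implies the second. They can determine different logics, as Simpson's example for confluence shows [20, Ch. 6]. We will give systems for both.

Let $\bar\sigma:=(m,n,k,l)$, so that $c_\sigma$ and $c_{\bar\sigma}$ are equivalent. An HSL is a pair $G_\sigma,G_{\bar\sigma}$ with $\sigma=(k,1,m,0)$. For $\sigma=(0,1,0,1)$, both conditions amount to seriality.

The next result is essentially from [19]. We prove it in the form needed later.

**Theorem 1.** *$\mathsf{IK}(\mathcal A)$ is the set of formulae valid on all frames satisfying $c^\le_\sigma$ for each $G_\sigma\in\mathcal A$. This remains true if, for HSLs contained in $\mathcal A$, we replace $c^\le_\sigma$ and $c^\le_{\bar\sigma}$ by $c_\sigma$.*

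*Proof.* For soundness, let $w_0\Vdash\Diamond^k\Box^lA$. By (F1), it suffices to show that $v\Vdash\Diamond^nA$ whenever $w_0\le wR^mv$. By persistence, $wR^ku$ for some $u\Vdash\Box^lA$. The world $x$ given by $c_\sigma^\le$ then satisfies $A$.

For completeness, write $\Diamond^j\Gamma:=\{\Diamond^jA\mid A\in\Gamma\}$ and $\Box^{-j}\Gamma:=\{A\mid\Box^jA\in\Gamma\}$. We use the standard canonical model [2, 19, 20]. Its worlds are the prime theories of the logic, ordered by inclusion, and $wRv$ iff $\Box^{-1}w\subseteq v$ and $\Diamond v\subseteq w$. In this model, truth is membership. For a theory $\Gamma$ and prime theories $v,x$, we claim:

(a) if $\Diamond^n\Gamma\subseteq v$, then $vR^nx'$ for some prime $x'\supseteq\Gamma$;

(b) if $\Box^{-l}\Gamma\subseteq x$, then $u'R^lx$ for some prime $u'\supseteq\Gamma$.

Exponent $0$ is trivial. For (a) with $n=1$, the set $\{B\mid\Diamond B\notin v\}$ is closed under finite disjunctions by (A3) and (A4). By (A2), none of its members follows from $\Gamma\cup\Box^{-1}v$, so prime extension yields $x'$. For larger $n$, apply the induction hypothesis to the theory generated by $\Diamond\Gamma$, and then the case $n=1$.

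For (b) with $l=1$, suppose that $\Box B$ follows from $\Gamma\cup\Diamond x$. Then $\Diamond A\supset\Box B\in\Gamma$ for some $A\in x$, and (A5) gives $B\in x$. Since $x$ is prime and $\Box B_1\lor\Box B_2$ implies $\Box(B_1\lor B_2)$, some prime $u'\supseteq\Gamma\cup\Diamond x$ omits every $\Box B$ with $B\notin x$. For larger $l$, apply this case to $\Box^{-(l-1)}\Gamma$, and then the induction hypothesis.

Now let $wR^ku$ and $wR^mv$. The axiom $G_\sigma$ gives $\Diamond^n(\Box^{-l}u)\subseteq v$. Hence (a) yields $x\supseteq\Box^{-l}u$ with $vR^nx$, and (b) yields $u'\supseteq u$ with $u'R^lx$. For an HSL, the two axioms give $\Box^{-1}u\subseteq v$ and $\Diamond v\subseteq u$, that is, $uRv$. ∎

## 3 Graph Theoretic Preliminaries

Graphs are directed, and a *homomorphism* is an edge-preserving map. A *tree* is a graph obtained by orienting each edge of a finite non-empty undirected tree in either direction.

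**Definition 3 (Tree Condition).** A *tree condition* $\tau=(T_0;T_1,\dots,T_d)$ consists of a tree $T_0$, the *body*, and trees $T_1,\dots,T_d$, the *heads*. Each head $T_j$ has finitely many *tags* of the form $y=x$ or $y\ge x$, where $y\in T_j$ and $x\in T_0$.

A frame *satisfies* $\tau$ iff for every homomorphism $f:T_0\to(W,R)$ there are a head $T_j$ and a homomorphism $f':T_j\to(W,R)$ such that $f'(y)=f(x)$ for each tag $y=x$ of $T_j$, and $f'(y)\ge f(x)$ for each tag $y\ge x$ of $T_j$. We call $\tau$ *anchored* iff each head has exactly one tag of the form $y=x$.

*Example 1.* The body of $c_\sigma$ consists of paths of lengths $k$ and $m$ from $w$ to $u$ and to $v$. Its only head is a path from $y$ to $y'$ made of $l$ forward edges followed by $n$ backward edges, with tags $y=u$ and $y'=v$. Changing the first tag to $y\ge u$ gives $c_\sigma^\le$, which is anchored.

Other tree conditions are bounded branching, all inclusions between compositions of $R$ and $R^{-1}$, and weak connectedness, $wRu\land wRv\to uRv\lor u=v\lor vRu$.

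Some tree conditions can be handled without a structural rule. A *Horn condition* consists of a tree $T_0$ with nodes $x,x'$. It demands either that $f(x)Rf(x')$ for every homomorphism $f$ from $T_0$, or that $f(x)=f(x')$ for every such $f$.

Until the end of Sect. 6, we fix $\mathcal C=(\mathcal H,\mathcal T)$, where $\mathcal H$ is a set of Horn conditions and $\mathcal T$ is a set of tree conditions. A *$\mathcal C$-model* is a model whose frame satisfies all of them.

**Definition 4 (Propagation, Match).** Let $x,y$ be nodes of a tree $T$. We write $x\leadsto y$ iff every homomorphism from $T$ into a graph satisfying $\mathcal H$ sends $(x,y)$ to an edge. We write $x\approx y$ iff every such homomorphism identifies $x$ and $y$. A *match* $g:T'\to T$ is a map with $g(x)\leadsto g(y)$ for every edge $(x,y)$ of $T'$.

A match followed by a homomorphism into a graph satisfying $\mathcal H$ is a homomorphism. Therefore matches preserve $\leadsto$ and $\approx$, and matches compose.

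*Remark 1.* For finite $\mathcal H$, one computes $\leadsto$ and $\approx$ by adding edges and merging nodes until $\mathcal H$ holds, as in Simpson's Horn closure [20]. For the conditions of HSLs, $\approx$ is equality and $\leadsto$ is the least relation that contains the edges and satisfies $\mathcal H$. This is the relation described by the grammars of [11].

**Lemma 1 (Lifting, cf. [20]).** *Let $f$ be a homomorphism from a tree into a frame, and let $f(x)\le w$. Then there is a homomorphism $f'$ with $f'(x)=w$ and $f\le f'$ pointwise.*

*Proof.* Define $f'$ by moving away from $x$, using (F2) on forward edges and (F1) on backward edges. ∎

## 4 Nested Sequent Systems

As in [21], a *marked formula* is an *input* $A^\bullet$ or an *output* $A^\circ$. *Nested sequents* are generated by
$$\Sigma::=\emptyset\mid A^\bullet\mid A^\circ\mid\Sigma,\Sigma\mid[\Sigma]\mid\langle\Sigma\rangle,$$
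where the comma is associative and commutative with unit $\emptyset$. A nested sequent is thus a rooted tree whose nodes carry multisets of marked formulae. The bracket $[\Delta]$ is an edge from the current node to the root of $\Delta$. The *converse bracket* $\langle\Delta\rangle$ is an edge in the opposite direction.

We write $\Sigma_w$ for the same tree with root $w$, and $\Sigma^\downarrow$ for $\Sigma$ with all outputs deleted. To *glue* $\Delta$ at $w$ is to identify the root of a fresh copy of $\Delta$ with $w$; the result is written $\Sigma\{\Delta\}_w$. The premises and the conclusion of an inference may be written with any root.

**Definition 5 (Sequent Semantics).** A *refutation* of $\Sigma$ in a model is a homomorphism from $\Sigma$ to $(W,R)$ that makes all inputs true and all outputs false. A sequent is *$\mathcal C$-valid* iff it has no refutation in a $\mathcal C$-model. A formula $A$ is called valid or derivable when $A^\circ$ is.

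| Rule | Principal formula at $w$ | Premises |
|---|---|---|
| $(id)$ | $p^\bullet$, with $p^\circ$ at some $u\approx w$ | none |
| $(\bot^\bullet)$ | $\bot^\bullet$ | none |
| $(\land^\bullet)$ | $A\land B^\bullet$ | $\Sigma\{A^\bullet,B^\bullet\}_w$ |
| $(\lor^\bullet)$ | $A\lor B^\bullet$ | $\Sigma\{A^\bullet\}_w$ and $\Sigma\{B^\bullet\}_w$ |
| $(\supset^\bullet)$ | $A\supset B^\bullet$ | $\Sigma\{A^\circ\}_w$ and $\Sigma\{B^\bullet\}_w$ |
| $(\Diamond^\bullet)$ | $\Diamond A^\bullet$ | $\Sigma\{[A^\bullet]\}_w$ |
| $(p_\Box)$ | $\Box A^\bullet$ | $\Sigma\{A^\bullet\}_u$, where $w\leadsto u$ |
| $(\land^\circ)$ | $A\land B^\circ$ | $\Sigma\{A^\circ\}_w$ and $\Sigma\{B^\circ\}_w$ |
| $(\lor^\circ)$ | $A_1\lor A_2^\circ$ | $\Sigma\{A_i^\circ\}_w$, for one $i\in\{1,2\}$ |
| $(p_\Diamond)$ | $\Diamond A^\circ$ | $\Sigma\{A^\circ\}_u$, where $w\leadsto u$ |
| $(\supset^\circ)$ | $A\supset B^\circ$ | $\Sigma^\downarrow\{A^\bullet,B^\circ\}_w$ |
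| $(\Box^\circ)$ | $\Box A^\circ$ | $\Sigma^\downarrow\{[A^\circ]\}_w$ |

**Fig. 1.** Initial and logical rules (cf. [10, 11]). The conclusion is always $\Sigma$.

**Definition 6 (The System $\mathsf N(\mathcal C)$).** $\mathsf N(\mathcal C)$ consists of the rules in Fig. 1 and a structural rule $(s_\tau)$ for each $\tau=(T_0;T_1,\dots,T_d)\in\mathcal T$. Given a match $g:T_0\to\Sigma$, this rule infers $\Sigma$ from $d$ premises. The $j$-th premise is obtained from the formula-free tree $T_j$ by gluing

- $\Sigma_{g(x)}$ at $y$, for each tag $y=x$ of $T_j$;
- $\Sigma^\downarrow_{g(x)}$ at $y$, for each tag $y\ge x$ of $T_j$.

Every premise is again a tree, and all rules have the subformula property.

*Example 2.* The rules for $c_\sigma$ and $c_\sigma^\le$ apply when $w\leadsto^ku$ and $w\leadsto^mv$ for some $w$. With exponents denoting iterated brackets, they are
$$
\frac{\Sigma_u,\ [^l\,\langle^n\,\Sigma_v\,\rangle^n\,]^l}{\Sigma}\ (s_{c_\sigma})
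\qquad\qquad
\frac{\Sigma^\downarrow_u,\ [^l\,\langle^n\,\Sigma_v\,\rangle^n\,]^l}{\Sigma}\ (s_{c^\le_\sigma}).
$$
For $\sigma=(1,1,1,1)$ and $\Sigma=[\Box p^\bullet],[\Diamond p^\circ]$, the right-hand rule has the premise
$$\Box p^\bullet,\langle[\emptyset]\rangle,\big[\big\langle\Diamond p^\circ,\langle[\Box p^\bullet]\rangle\big\rangle\big].$$
Now $(p_\Box)$ and $(p_\Diamond)$ bring $p^\bullet$ and $p^\circ$ to the new middle node, and $(id)$ applies.

**Theorem 2 (Soundness).** *Every sequent derivable in $\mathsf N(\mathcal C)$ is $\mathcal C$-valid.*

*Proof.* Let $f$ refute the conclusion of an inference in a $\mathcal C$-model. It sends $\leadsto$ to $R$ and $\approx$ to equality, so the inference is not initial. We show that some premise has a refutation.

For $(\supset^\circ)$ and $(\Box^\circ)$, take $w'\ge f(w)$ at which the failure of the principal formula is witnessed. Lem. 1 and persistence give a refutation of $\Sigma^\downarrow$ that sends $w$ to $w'$, and it extends to the premise. For the other logical rules, $f$ itself refutes a premise, after being extended to the new node in the case of $(\Diamond^\bullet)$.

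For $(s_\tau)$, the map $fg$ is a homomorphism, so Def. 3 provides a head $T_j$ and a map $f'$. In the $j$-th premise, interpret $T_j$ by $f'$ and each copy of $\Sigma$ by $f$. Interpret the copy of $\Sigma^\downarrow$ belonging to a tag $y\ge x$ by a lifting of $f$ that sends $g(x)$ to $f'(y)$. ∎

**Definition 7 (Morphism).** A *morphism* $f:\Sigma\to\Sigma'$ is a match of the underlying trees such that each marked formula at a node $w$ of $\Sigma$ occurs in $\Sigma'$ at some $w'\approx f(w)$.

Morphisms compose, and every inclusion of one sequent in another is a morphism.

**Lemma 2.** *If $\Sigma$ has a derivation of height $h$ and $f:\Sigma\to\Sigma'$ is a morphism, then $\Sigma'$ has a derivation of height at most $h$.*

*Proof.* We use induction on $h$. Suppose the last rule is from Fig. 1, with principal formula at $w$. Apply the same rule to the occurrence of that formula at $w'\approx f(w)$. Side conditions transfer, since $f$ preserves $\leadsto$ and $\approx$. The map $f$ gives a morphism between corresponding premises once we send the new node, if any, to the new node $z$. Here $f(w)\leadsto z$ holds because $f(w)\approx w'$.

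If the last rule is $(s_\tau)$ with match $g$, apply it to $\Sigma'$ with match $fg$. The identity on $T_j$, together with $f$ on each copy, is a morphism between the $j$-th premises. In both cases the induction hypothesis finishes the argument. ∎

**Corollary 1.** *The following rules are height-preserving admissible (hp-admissible) in $\mathsf N(\mathcal C)$:*
$$
\frac{\Sigma}{[\Sigma]}\,(n)\qquad
\frac{\Sigma}{\Sigma\{\Delta\}_w}\,(w)\qquad
\frac{\Sigma\{\Delta,\Delta\}_w}{\Sigma\{\Delta\}_w}\,(c)\qquad
\frac{\Sigma\{[\Delta_1],[\Delta_2]\}_w}{\Sigma\{[\Delta_1,\Delta_2]\}_w}\,(m)
$$

*Proof.* Each premise has a morphism to its conclusion. ∎

## 5 Cut-Free Completeness

A premise of $(s_\tau)$ does not record which nodes are copies of one another, so we do not read a countermodel off a failed derivation. We build it from an algebra of sets of sequents.

Let $\mathcal S$ be the set of all nested sequents and $\mathcal D$ the set of those derivable in $\mathsf N(\mathcal C)$. We may assume that $\mathcal D\ne\mathcal S$. For $X,Y\subseteq\mathcal S$, define
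$$
X^\perp:=\{\Delta\mid(\Gamma,\Delta)\in\mathcal D\text{ for all }\Gamma\in X\},\qquad \overline X:=X^{\perp\perp},
$$
$$
X\cdot Y:=\{(\Gamma,\Delta)\mid\Gamma\in X,\ \Delta\in Y\},\qquad [X]:=\{[\Gamma]\mid\Gamma\in X\},
$$
and define $\langle X\rangle$ likewise. Here $(\Gamma,\Delta)$ is the sequent formed with the comma. We call $X$ *closed* iff $X=\overline X$, and write $|\Gamma|:=\overline{\{\Gamma\}}$. As for any Galois connection, $X^\perp$ is closed and $\overline X^\perp=X^\perp$.

**Lemma 3.** *The closed sets form a Boolean algebra with meet $\cap$, complement $(\cdot)^\perp$ and zero $\mathcal D$. Moreover, $\overline X\cap\overline Y=\overline{X\cdot Y}$ for all $X,Y\subseteq\mathcal S$.*

*Proof.* By $(w)$, $\mathcal D=\mathcal S^\perp$ is the least closed set, and a closed set containing $\Gamma$ contains every $(\Gamma,\Delta)$. Let $X,Y$ be closed. By $(c)$, $X\cap X^\perp=\mathcal D$. If $X\cap Y=\mathcal D$, then $X\cdot Y\subseteq\mathcal D$, so $Y\subseteq X^\perp$. Thus $X^\perp$ is the pseudocomplement of $X$. A pseudocomplemented meet-semilattice in which each element equals its double pseudocomplement is a Boolean algebra [3].

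For arbitrary $X,Y$, we have $X\cdot Y\subseteq\overline X\cap\overline Y$, which gives one inclusion. For the other, let $\Gamma\in\overline X\cap\overline Y$ and $\Delta\in(X\cdot Y)^\perp$. Using $X^\perp=\overline X^\perp$ and then $Y^\perp=\overline Y^\perp$, we get $\Delta\in(\overline X\cdot\overline Y)^\perp$. So $(\Gamma,\Gamma,\Delta)\in\mathcal D$, and $(\Gamma,\Delta)\in\mathcal D$ by $(c)$. ∎

**Definition 8 (Consistency).** For a tree $T$, let $T[\Gamma_y]$ be the sequent obtained by gluing $\Gamma_y$ at each $y\in T$. A family $(X_y)_{y\in T}$ of subsets of $\mathcal S$ is *consistent* iff $T[\Gamma_y]\notin\mathcal D$ for some choice of $\Gamma_y\in X_y$. A family $(\mathcal F_y)_{y\in T}$ of filters of the algebra is *consistent* iff every choice of $X_y\in\mathcal F_y$ is consistent.

**Definition 9 (Ultrafilter Model).** Let $W$ be the set of ultrafilters of the algebra. Put $URV$ iff the pair $(U,V)$ is consistent on the tree with one edge, directed from the first node to the second.

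A closed set is *persistent* iff it equals $\overline O$ for a set $O$ of output-free sequents. Let $U^\downarrow$ be the filter generated by the persistent members of $U$, and put $U\le V$ iff $U^\downarrow\subseteq V$. An atom $p$ is true at $U$ iff $|p^\bullet|\in U$.

The set $\mathcal S=|\emptyset|$ is persistent, and persistent sets are closed under $\cap$ by Lem. 3. So the persistent members of $U$ form a base of $U^\downarrow$. Clearly $\le$ is a preorder and the valuation is monotone.

**Lemma 4.**

1. *Consistency of a family of sets is unchanged when a member is replaced by its closure.*
2. *Every consistent family of filters extends to a consistent family of ultrafilters.*
3. *If $URV$ and $\overline Y\in V$, then $\overline{[Y]}\in U$. Conversely, if a filter $\mathcal F$ has a base of sets $\overline Y$ with $\overline{[Y]}\in U$, then $URV$ for some $V\supseteq\mathcal F$. Both claims also hold for $R^{-1}$ and $\langle Y\rangle$.*
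4. *A family $(U_y)_{y\in T}$ of ultrafilters is consistent iff $y\mapsto U_y$ is a homomorphism into $(W,R)$.*

*Proof.* (1) Fix $y$. Written with root $y$, the sequent $T[\Gamma_z]$ has the form $(\Gamma_y,\Delta)$, where $\Delta$ depends only on the other coordinates. This step uses converse brackets. Let $Z$ be the set of all such $\Delta$. The family is inconsistent iff $X_y\subseteq Z^\perp$, and $Z^\perp$ is closed.

(2) We treat one coordinate $y$ at a time. As the other coordinates range over their filters, the sets $Z^\perp$ from (1) form an upward directed family. They generate an ideal, which is disjoint from $\mathcal F_y$ by consistency. Replace $\mathcal F_y$ by an ultrafilter that extends it and avoids this ideal. The family remains consistent.

(3) If $\overline{[Y]}\notin U$, then $[Y]^\perp\in U$. The pair $([Y]^\perp,Y)$ is inconsistent, which by (1) contradicts $URV$. For the converse, let $X\in U$ and let $\overline Y$ be in the base. Then $\overline{X\cdot[Y]}=X\cap\overline{[Y]}\ne\mathcal D$, so $(X,Y)$ is consistent. Hence $(U,\mathcal F)$ is consistent, and (2) applies. The claims for $R^{-1}$ are symmetric.

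(4) By Lem. 2, a consistent family is consistent on each edge, so it is a homomorphism. For the converse we use induction on $T$. A single ultrafilter is consistent because it omits $\mathcal D$.

Otherwise, let $y$ be a leaf with neighbour $x$. By symmetry, assume the edge goes from $x$ to $y$. Let $X_z\in U_z$ be given for all $z$. By (3) and Lem. 3, $\overline{X_x\cdot[X_y]}\in U_x$. By the induction hypothesis and (1), the family on $T\setminus\{y\}$ with $X_x\cdot[X_y]$ at $x$ and $X_z$ elsewhere is consistent. This says that $(X_z)_{z\in T}$ is consistent. ∎

**Lemma 5.** *The ultrafilter model is a $\mathcal C$-model.*

*Proof.* For (F2), let $U\le U'$ and $URV$. If $O$ is output-free and $\overline O\in V$, then $\overline{[O]}\in U$ by Lem. 4(3). This set is persistent, so it lies in $U'$. The converse part of Lem. 4(3) gives $V'\supseteq V^\downarrow$ with $U'RV'$. The proof of (F1) is the same with $\langle O\rangle$.

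*Horn conditions.* Consider a condition with body $T_0$ and nodes $x,x'$, and a homomorphism $y\mapsto U_y$ from $T_0$. Let $X\in U_x$ and $X'\in U_{x'}$. By Lem. 4(4), there is an underivable $\Sigma=T_0[\Gamma_y]$ with $\Gamma_x\in X$ and $\Gamma_{x'}\in X'$. (If $x=x'$, use $X\cap X'$.)

If the condition demands an edge, then $x\leadsto x'$ in $\Sigma$. So $(\Gamma_x,[\Gamma_{x'}])$ has a morphism to $\Sigma$ and is underivable. As $X,X'$ were arbitrary, $U_xRU_{x'}$. If the condition demands equality, then $x\approx x'$, and $(\Gamma_x,\Gamma_{x'})$ has a morphism to $\Sigma$. So $X\cap X'\ne\mathcal D$ for all such $X,X'$, and $U_x=U_{x'}$.

*Tree conditions.* Let $\tau=(T_0;T_1,\dots,T_d)\in\mathcal T$, and let $x\mapsto U_x$ be a homomorphism from $T_0$. For $y\in T_j$, let $\mathcal F^j_y$ be the possibly improper filter generated by the $U_x$ for the tags $y=x$ and the $U_x^\downarrow$ for the tags $y\ge x$. If $(\mathcal F^j_y)_{y\in T_j}$ is consistent for some $j$, then Lem. 4(2) and 4(4) give the homomorphism required by Def. 3.

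Suppose no such $j$ exists. Taking finite intersections, we find sets $X_x\in U_x$ and output-free sets $O_x$ with $\overline{O_x}\in U_x$ such that, for every $j$, the family
$$Z^j_y:=\bigcap_{\text{tags }y=x}X_x\ \cap\bigcap_{\text{tags }y\ge x}\overline{O_x}\qquad(y\in T_j)$$
is inconsistent. Since $\overline{X_x\cdot O_x}\in U_x$, Lem. 4(4) and 4(1) give $\Gamma_x\in X_x$ and $\Delta_x\in O_x$ such that $\Sigma:=T_0[(\Gamma_x,\Delta_x)]$ is underivable.

Apply $(s_\tau)$ to $\Sigma$, with the inclusion of $T_0$ as the match. Some premise, say the $j$-th, is underivable. For $y\in T_j$, let $\Theta_y$ be the sequent that joins by commas the $\Gamma_x$ for the tags $y=x$ and the $\Delta_x$ for the tags $y\ge x$. Then $\Theta_y\in Z^j_y$. The $\Delta_x$ are unaffected by deleting outputs, so the $j$-th premise contains $T_j[\Theta_y]$. By Lem. 2, $T_j[\Theta_y]$ is underivable. This contradicts the inconsistency of $(Z^j_y)_{y\in T_j}$. ∎

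**Lemma 6.** *If $|A^\bullet|\in U$, then $U\Vdash A$. If $|A^\circ|\in U$, then $U\nVdash A$.*

*Proof.* Suppose that, for all $\Delta$, the sequent $(\Gamma,\Delta)$ is derivable whenever $(\Gamma_1,\Delta),\dots,(\Gamma_e,\Delta)$ are. Then $\bigcap_i\{\Gamma_i\}^\perp\subseteq\{\Gamma\}^\perp$, and so:

$(\ast)$ an ultrafilter containing $|\Gamma|$ contains some $|\Gamma_i|$.

By weakening, $(\ast)$ applies to the principal and added parts of the rules $(\bot^\bullet)$, $(\land^\bullet)$, $(\lor^\bullet)$, $(\supset^\bullet)$, $(\Diamond^\bullet)$, $(\land^\circ)$ and $(\lor^\circ)$. Also, $|\Gamma,\Gamma'|=|\Gamma|\cap|\Gamma'|$ by Lem. 3.

We argue by induction on the formula. For atoms, $|p^\bullet|\cap|p^\circ|=\mathcal D$ by $(id)$. The cases of $\bot$, $\land$ and $\lor$ follow from $(\ast)$. The remaining cases are these.

- $|A\supset B^\bullet|\in U$. This set is persistent, so by $(\ast)$ every $U'\ge U$ contains $|A^\circ|$ or $|B^\bullet|$.
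- $|\Diamond A^\bullet|\in U$. By $(\ast)$, $|[A^\bullet]|\in U$. By Lem. 4(3), some successor of $U$ contains $|A^\bullet|$.
- $|\Box A^\bullet|\in U$. Let $U\le U'RV$, so that $|\Box A^\bullet|\in U'$. For each $\Delta\in\{A^\bullet\}^\perp$, the sequent $(\Box A^\bullet,[\Delta])$ is derivable by Lem. 2 and $(p_\Box)$. By Lem. 4(1), $\{A^\bullet\}^\perp\notin V$. Hence $|A^\bullet|\in V$.
- $|\Diamond A^\circ|\in U$. The same argument with $(p_\Diamond)$ shows that every successor of $U$ contains $|A^\circ|$.
- $|A\supset B^\circ|\in U$. Let $O$ be output-free with $\overline O\in U$. By Lem. 3, $(\Delta,A\supset B^\circ)$ is underivable for some $\Delta\in O$. By $(\supset^\circ)$, so is $(\Delta,A^\bullet,B^\circ)$. Thus $U^\downarrow$ and $|A^\bullet,B^\circ|$ generate a proper filter, and some $U'\ge U$ contains $|A^\bullet|$ and $|B^\circ|$.
- $|\Box A^\circ|\in U$. In the same way, some $U'\ge U$ contains $|[A^\circ]|$. By Lem. 4(3), some successor of $U'$ contains $|A^\circ|$.

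In each case, the induction hypothesis gives the claim. ∎

**Theorem 3 ($\mathsf N(\mathcal C)$ Soundness and Completeness).** *A nested sequent is derivable in $\mathsf N(\mathcal C)$ iff it is $\mathcal C$-valid.*

*Proof.* One direction is Thm. 2. Let $\Sigma$ be underivable, and write $\Sigma=T[\Gamma_y]$, where $T$ is its tree and $\Gamma_y$ is the multiset at $y$. The principal filters generated by the sets $|\Gamma_y|$ form a consistent family. By Lem. 4, there is a homomorphism $y\mapsto U_y$ with $|\Gamma_y|\in U_y$. By Lem. 5 and 6, it refutes $\Sigma$ in a $\mathcal C$-model. ∎

In particular, every set of classical conditions $c_\sigma$ has a cut-free nested system, given by the left-hand rules of Example 2.

## 6 Single-Conclusion Systems

In this section, all conditions in $\mathcal T$ are anchored. A sequent is *full* iff it has exactly one output. When rooted at its output, a full sequent can be read as an implication of intuitionistic tense logic, with the two brackets standing for the two diamonds.

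**Definition 10 (The System $\mathsf N_1(\mathcal C)$).** $\mathsf N_1(\mathcal C)$ operates on full sequents. It has the rules of $\mathsf N(\mathcal C)$, except that $\Sigma^\downarrow$ replaces $\Sigma$ in every premise of Fig. 1 that adds an output.

Anchoring ensures that the premises of $(s_\tau)$ are full. The proof of Lem. 2 applies unchanged to $\mathsf N_1(\mathcal C)$ and morphisms between full sequents.

**Theorem 4 ($\mathsf N_1(\mathcal C)$ Soundness and Completeness).** *If all conditions in $\mathcal T$ are anchored, then a full sequent is derivable in $\mathsf N_1(\mathcal C)$ iff it is $\mathcal C$-valid.*

*Proof.* Each inference of $\mathsf N_1(\mathcal C)$ is an inference of $\mathsf N(\mathcal C)$ combined with weakening, which gives soundness. By Thm. 3, it remains to show that a full sequent underivable in $\mathsf N_1(\mathcal C)$ is underivable in $\mathsf N(\mathcal C)$.

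Let $\Theta,\Theta',\Theta''$ range over full sequents underivable in $\mathsf N_1(\mathcal C)$. Say that $\Theta$ *yields $B$ at $z$* iff $\Theta^\downarrow\{B^\circ\}_z$ is derivable in $\mathsf N_1(\mathcal C)$. By Lem. 2, this property is preserved along morphisms and along $\approx$.

A *witness* for a sequent $\Sigma$ is a morphism $f:\Sigma^\downarrow\to\Theta$ with the following property: for every morphism $e:\Theta\to\Theta'$ and every output $B^\circ$ at a node $w$ of $\Sigma$, the sequent $\Theta'$ does not yield $B$ at $ef(w)$. If $f$ is a witness, then so is every such $ef$.

Each $\Theta$ has the identity map as a witness. Indeed, let $B^\circ$ at $w$ be its output, and let $e:\Theta\to\Theta'$. The output of $\Theta'$ is $B^\circ$ at some node $\approx e(w)$. If $\Theta'$ yielded $B$ at $e(w)$, it would be derivable.

We show that if the conclusion $\Sigma$ of an inference of $\mathsf N(\mathcal C)$ has a witness $f:\Sigma^\downarrow\to\Theta$, then some premise has a witness. It follows that no sequent with a witness is derivable in $\mathsf N(\mathcal C)$, as required.

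*Case $(id)$.* This is impossible, since $\Theta$ would yield $p$ at $f(u)$.

*Cases $(\bot^\bullet)$, $(\land^\bullet)$, $(\lor^\bullet)$, $(\Diamond^\bullet)$, $(p_\Box)$, $(s_\tau)$.* Transfer the inference to $\Theta$ along $f$, as in Lem. 2. Some premise $\Theta_j$ is underivable, and $f$ induces a morphism $f_j:\Sigma_j^\downarrow\to\Theta_j$, where $\Sigma_j$ is the corresponding premise of $\Sigma$. Let $e:\Theta\to\Theta_j$ be the inclusion. For $(s_\tau)$, this is the inclusion of the copy belonging to the unique tag $y=x$. Each output of $\Sigma_j$, at a node $w'$ say, stems from the same output at a node $w$ of $\Sigma$ with $f_j(w')=ef(w)$. So $f_j$ is a witness.

*Cases $(\lor^\circ)$, $(p_\Diamond)$.* The map $f$ is a witness for the premise. A sequent $\Theta'$ yielding the added output would yield the principal one by the same rule.

*Cases $(\land^\circ)$, $(\supset^\bullet)$.* Suppose $f$ is not a witness for the first premise $\Sigma\{A^\circ\}_w$. Then there is $e:\Theta\to\Theta'$ such that $\Theta'$ yields $A$ at $ef(w)$.

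For $(\land^\circ)$, the map $ef$ is a witness for the second premise. Otherwise some $\Theta''$ would yield both $A$ and $B$, and hence $A\land B$, at the image of $w$.

For $(\supset^\bullet)$, the sequent $\Theta'$ contains $A\supset B^\bullet$ at some $z\approx ef(w)$ and yields $A$ there. Hence $\Theta'\{B^\bullet\}_z$ is underivable. The map $ef$ into this sequent is a witness for the second premise.

*Cases $(\supset^\circ)$, $(\Box^\circ)$.* The premise is full. If it were derivable in $\mathsf N_1(\mathcal C)$, then by the same rule and Lem. 2, $\Theta$ would yield the principal formula at $f(w)$. So the premise is underivable and has the identity as a witness. ∎

Given a set $\mathcal A$ of Scott-Lemmon axioms, define $\mathcal C_{\mathcal A}=(\mathcal H,\mathcal T)$ as follows. The set $\mathcal H$ contains $c_\sigma$ for each HSL contained in $\mathcal A$. The set $\mathcal T$ contains $c^\le_\sigma$ for each remaining $G_\sigma\in\mathcal A$.

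**Theorem 5 (Scott-Lemmon Logics).** *For every set $\mathcal A$ of Scott-Lemmon axioms, a formula is derivable in $\mathsf N_1(\mathcal C_{\mathcal A})$ iff it is a theorem of $\mathsf{IK}(\mathcal A)$. The rules $(n)$, $(w)$, $(c)$ and $(m)$, restricted to full sequents, are hp-admissible.*

*Proof.* Each $c_\sigma^\le$ is anchored, so Thm. 1 and 4 apply. The second claim follows from Lem. 2 for full sequents. ∎

**Corollary 2.** *The cut rule, which infers $\Sigma$ from $\Sigma\{A^\circ\}_w$ and $\Sigma\{A^\bullet\}_w$, is admissible in every $\mathsf N(\mathcal C)$. With $\Sigma^\downarrow\{A^\circ\}_w$ as first premise, it is admissible in $\mathsf N_1(\mathcal C)$ for anchored $\mathcal T$.*

*Proof.* A refutation of the conclusion refutes a premise. Apply Thm. 3 and 4. ∎

*Remark 2.* Seriality can also be written as the anchored condition whose body is a node $x$ and whose head is an edge from $y$ to $y'$ with tag $y=x$. Its rule infers $\Sigma$ from $\Sigma\{[\emptyset]\}_w$. With this choice, no converse bracket appears in the derivation of a formula when $\mathcal A$ consists of HSLs and possibly seriality. The system is then $\mathsf{NIK}(\mathcal A)$ of [11], except that principal inputs are kept in the premises.

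## 7 Systems without Converse Brackets

A sequent is *plain* iff every node has at most one predecessor, that is, iff it can be written without converse brackets. We fix $\sigma=(k,l,m,n)$ and ask when plain sequents suffice for $c_\sigma$. For this we need a general notion of structural and propagation inference.

**Definition 11 (Plain $\sigma$-System).** A *$\sigma$-graph* is a graph satisfying $c_\sigma$ whose nodes carry sets of marked formulae, subject to *propagation*: if a node carries $\Box A^\bullet$ or $\Diamond A^\circ$, then its successors carry $A^\bullet$ or $A^\circ$, respectively. A sequent *maps into* a $\sigma$-graph iff some homomorphism preserves its marked formulae.

A *$\sigma$-inference* is an inference between plain sequents such that, whenever the conclusion maps into a $\sigma$-graph, some premise maps into that graph. A *plain $\sigma$-system* consists of the rules in Fig. 1, for $\mathcal H=\emptyset$ and plain sequents, together with any set of $\sigma$-inferences.

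Such inferences may move, copy, merge and delete arbitrary substructures. They may propagate formulae along paths of any length, have any number of premises, and have arbitrary side conditions. Weakening is a $\sigma$-inference, so single-conclusion rules can be simulated. The definition does not cover cuts or new rules for the propositional connectives.

We call $\sigma$ *tame* iff
$$l+n\le1,\qquad\text{or}\qquad k=0\text{ and }l=m+n,\qquad\text{or}\qquad m=0\text{ and }n=k+l.$$
In the first case $c_\sigma$ is a Horn condition. In the second it is equivalent to the generalized seriality condition $wR^mv\to\exists x\,(vR^nx)$. The third case is symmetric to the second.

For $l+n\ge2$ we use a chase construction, as in database theory. Start from a plain sequent $\Sigma$. For each pair $u,v$ that satisfies the antecedent of $c_\sigma$ at some stage, attach a fresh path from $u$ to $v$ made of $l$ forward edges followed by $n$ backward edges. We attach one path at a time and allow parallel edges. In the limit, close the marked formulae under propagation. The result is a $\sigma$-graph $\Sigma^\sigma$. Every homomorphism from $\Sigma$ into a graph satisfying $c_\sigma$ extends to $\Sigma^\sigma$, one path at a time.

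We call the nodes of $\Sigma$ *old*. A walk may follow edges in either direction. It is *reduced* iff it never returns immediately along the edge just used.

**Lemma 7.** *Let $l+n\ge2$, and let $\Sigma$ be plain.*

1. *A reduced walk in $\Sigma^\sigma$ of length less than $l+n$ between old nodes lies in $\Sigma$.*
2. *If $l,n\ge1$, then old nodes gain no predecessors.*
3. *If $n=0$, then every node has at most one old predecessor.*

*Proof.* (1) Otherwise, consider the last attached path that contributes an edge to the walk. At that stage its interior nodes meet only its own edges. So the walk traverses the whole path, which has length $l+n$.

(2) Both end edges of an attached path point into its interior.

(3) For old nodes, use (1) and plainness. A new node has one predecessor when it is created. Its later predecessors are interior nodes of attached paths, since $l\ge2$. ∎

**Theorem 6.** *Some plain $\sigma$-system derives exactly the formulae valid on all frames satisfying $c_\sigma$ iff $\sigma$ is tame. If $\sigma$ is not tame, then some theorem of $\mathsf{IK}(\{G_\sigma\})$ is derivable in no plain $\sigma$-system.*

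*Proof.* Suppose $\sigma$ is tame. If $l+n\le1$, apply Thm. 3 with $\mathcal H=\{c_\sigma\}$ and $\mathcal T=\emptyset$. The propagation rules are $\sigma$-inferences. The rule $(id)$ reduces to its ordinary form by the sound $\sigma$-inference that copies $p^\bullet$ from $w$ to $u\approx w$. In the other two cases, apply Thm. 3 to the generalized seriality condition. Its rule adds a chain of empty brackets and is a $\sigma$-inference. In all cases, a derivation of a formula contains only plain sequents.

Suppose now that $\sigma$ is not tame. Since $G_\sigma$ is valid on frames satisfying $c_\sigma$, it suffices to prove the second statement. Our formula will be a theorem of both $\mathsf{IK}(\{G_\sigma\})$ and $\mathsf{IK}(\{G_{\bar\sigma}\})$, so by symmetry we may assume $l\ge1$.

*Step 1: the formula.* Let $C:=\neg p\land\neg q$. Take the body of $c_\sigma$, with its nodes $w,u,v$. If $n=0$, let $y$ be the predecessor of $v$, which we add as a new root when $m=0$. Form a plain sequent $\Sigma_0$ by placing

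- $(\Box^{l-1}\neg\Diamond p)^\bullet$ and $(\Box^{l-1}\neg\Diamond C)^\bullet$ at $u$;
- $r^\bullet$ at $v$, for a third atom $r$;
- $(\Box^{n-1}\neg\Diamond q)^\bullet$ at $v$ if $n\ge1$, and $(\neg\Diamond q)^\bullet$ at $y$ if $n=0$.

For a node $x$, let $A_x$ be the conjunction of the formulae at $x$ and of the $\Diamond A_{x'}$ for the successors $x'$ of $x$. Let $A$ be this formula for the root. Our formula is $\neg A$.

Suppose $A$ holds at some world, so that $\Sigma_0$ has a refutation. By (F1), $\neg\Diamond B$ implies $\Box\neg B$. Hence the image of $u$ satisfies $\Box^l\neg p$ and $\Box^l\neg C$, and the image of $v$ satisfies $\Box^n\neg q$. By persistence, either of $c^\le_\sigma$ and $c^\le_{\bar\sigma}$ gives a world satisfying $\neg p$, $\neg q$ and $\neg C$. This is impossible. By Thm. 1, $\neg A$ is a theorem of both logics.

*Step 2: two disjoint sets.* Let $K$ be the underlying graph of $\Sigma_0^\sigma$, with edge relation $R$. Put $X:=\{x\mid uR^{l-1}x\}$. Put $Y:=\{x\mid vR^{n-1}x\}$ if $n\ge1$, and $Y:=\{y\}$ if $n=0$. We claim that $X\cap Y=\emptyset$.

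If $n\ge1$, a common element gives a reduced walk from $u$ to $v$ with $l-1-j$ forward steps followed by $n-1-j$ backward steps, for some $j\ge0$. By Lem. 7(1), it is the path from $u$ to $v$ in $\Sigma_0$, which has $k$ backward steps followed by $m$ forward steps. So $k=0$ or $m=0$, and $l-n=m-k$. Then $\sigma$ is tame, contrary to assumption.

If $n=0$ and $y\in X$, then Lem. 7(1) gives a directed path of length $l-1\ge1$ from $u$ to $y$ in $\Sigma_0$. This forces $k=0$ and $l=m$, and again $\sigma$ is tame.

*Step 3: an invariant.* For $x\in\Sigma_0$, let $\Phi_x$ consist of $A_x^\bullet$ and all inputs obtained from it by splitting conjunctions. For the root, include $(\neg A)^\circ$ as well. For $x\in K$, let $\Lambda(x)$ consist of:

- $p^\bullet,p^\circ,q^\bullet,q^\circ,\bot^\circ,C^\circ,(\neg p)^\circ,(\neg q)^\circ$;
- the members of $\Phi_x$, if $x\in\Sigma_0$;
- $(\Box^{l-1-j}\neg\Diamond p)^\bullet$ and $(\Box^{l-1-j}\neg\Diamond C)^\bullet$, if $uR^jx$ and $j<l$;
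- $(\Box^{n-1-j}\neg\Diamond q)^\bullet$, if $vR^jx$ and $j<n$;
- $\Diamond p^\circ$ and $\Diamond C^\circ$ if $x\in X$, and $\Diamond q^\circ$ if $x\in Y$.

This labelling of $K$ is closed under propagation. Call a sequent or $\sigma$-graph *safe* iff it has a homomorphism $h$ into $K$ such that:

(i) the marked formulae at each node $z$ belong to $\Lambda(h(z))$;

(ii) no node carries both $p^\bullet$ and $p^\circ$, or both $q^\bullet$ and $q^\circ$;

(iii) if $n\ge1$: no node carrying $(\neg p)^\circ$ or $p^\bullet$ has a predecessor in $h^{-1}(X)$, and no node carrying $(\neg q)^\circ$ or $q^\bullet$ has a predecessor in $h^{-1}(Y)$;

(iv) if $n=0$: no node carries $(\neg p)^\circ$ or $p^\bullet$, and no node carrying $C^\circ$, $(\neg q)^\circ$ or $q^\bullet$ has an active predecessor.

In (iv), a node $z$ is *active* iff $h(z)=y$ and $z$ carries a member of $\Phi_y\cup\{\Diamond q^\circ\}$.

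The sequent $(\neg A)^\circ$ is safe, and by (i) and (ii) no safe sequent is initial. So it remains to show that every inference with a safe plain conclusion $\Sigma$ has a safe premise.

*Step 4: $\sigma$-inferences.* These include $(p_\Box)$ and $(p_\Diamond)$. Some premise maps into $\Sigma^\sigma$, and a sequent that maps into a safe graph is safe. So it suffices to show that $\Sigma^\sigma$ is safe. Extend $h$ to $\Sigma^\sigma$. Then (i) holds, since $\Lambda$ is closed under propagation. The only formulae added by propagation are $p^\circ$, $q^\circ$, $C^\circ$, and the inputs in the third and fourth items of $\Lambda$ with $j\ge1$.

If $n\ge1$, the formulae named in (iii) thus occur only where they occurred in $\Sigma$. So (iii) follows from Lem. 7(2).

If $n=0$, then $(\neg p)^\circ$ and $p^\bullet$ are still absent. The active nodes and the nodes carrying $\Diamond C^\circ$ are the same as in $\Sigma$, and in particular they are old. Suppose a successor $x$ of an active node $z$ carries $C^\circ$, $(\neg q)^\circ$ or $q^\bullet$. If $x$ carried that formula in $\Sigma$, then the edge lies in $\Sigma$ by Lem. 7(1), contradicting (iv) for $\Sigma$. Otherwise, $x$ received $C^\circ$ from an old predecessor carrying $\Diamond C^\circ$. By Lem. 7(3) that predecessor is $z$, so $y=h(z)\in X$, contradicting Step 2. Hence (iv) holds.

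Finally, $p^\circ$ and $q^\circ$ are added only at successors of nodes carrying $\Diamond p^\circ$ and $\Diamond q^\circ$, respectively. So (ii) follows from (i) together with (iii) or (iv).

*Step 5: the remaining logical rules.* By (i), only the following can apply.

- For $(\land^\bullet)$, keep $h$.
- For $(\Diamond^\bullet)$, the principal formula is $\Diamond A_{x'}^\bullet$ for a successor $x'$, in $\Sigma_0$, of the image of its node. Send the new node to $x'$.
- For $(\supset^\bullet)$, the principal formula is $(\neg\Diamond B)^\bullet$ with $B\in\{p,q,C\}$. Choose the premise that adds $\Diamond B^\circ$.
- For $(\supset^\circ)$, the premise adds $A^\bullet$, $p^\bullet$ or $q^\bullet$ where the corresponding negation was an output. Its only output is $\bot^\circ$, so (ii) holds.

None of these steps makes an existing node newly active, and each preserves (i)–(iv).

The last rule is $(\land^\circ)$, with principal formula $C^\circ$. If $n=0$, choose the premise that adds $(\neg q)^\circ$. If $n\ge1$, we use that the node has at most one predecessor, since $\Sigma$ is plain. Choose $(\neg q)^\circ$ if it has a predecessor in $h^{-1}(X)$, and $(\neg p)^\circ$ otherwise. As $X\cap Y=\emptyset$, condition (iii) is preserved. ∎

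For example, no plain $\sigma$-system derives all theorems of $\mathsf{IK}$ extended with $\Box\Box A\supset\Box A$, where $\sigma=(0,2,1,0)$. The same holds for $\Diamond\Box A\supset\Box\Diamond A$, where $\sigma=(1,1,1,1)$.

## 8 Conclusion

With a converse bracket, every Scott-Lemmon extension of $\mathsf{IK}$ has a cut-free single-conclusion nested system, and every class of frames defined by tree conditions has a cut-free multi-conclusion one. This answers the question of [15] for all Scott-Lemmon axioms, provided that the converse bracket is admitted. For a single condition and the rule format of Def. 11, Thm. 6 says exactly when it must be admitted.

Our proof of cut admissibility is semantic. The structural rules copy entire sequents, so the systems do not by themselves give decision procedures. We leave open a syntactic cut-elimination procedure for these systems, and the extension of Thm. 6 to sets of conditions.
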